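# Where the Equivariant Rainbow Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rainbow network becomes equivariant when its neurons are drawn from invariant distributions, with no need to share weights. What can be computed efficiently under this constraint? We answer this question for graphs on $n$ vertices, where weight sharing is limited by the Weisfeiler–Leman hierarchy. Invariant distributions escape this limit. With two hidden layers, they separate the Cai–Fürer–Immerman graphs at polynomial size and simulate every invariant $\mathsf{ACC}^0$ circuit at quasi-polynomial size. The gain requires non-Gaussian weights: at any depth, Gaussian equivariant networks of size $n^q$ are bounded by the Weisfeiler–Leman test of dimension $O(q^3\log^2 n)$. We then prove that a quasi-polynomial overhead is necessary. We construct two graphs that an ordinary network separates at polynomial size, whereas every network with invariant hidden kernels needs size $n^{\Omega(\log n/\log\log n)}$, whatever its depth, width and weight distributions.

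## 1 Introduction

Guth et al. (2024) model a deep network as a cascade of random feature maps with learned weight distributions $\pi_1,\dots,\pi_J$. At infinite width, this *rainbow network* computes

$$\phi_0(x)=x,\qquad \phi_j(x)=\big(\sigma(\langle w,\phi_{j-1}(x)\rangle)\big)_w\in H_j=L^2(\pi_j),\qquad f(x)=\langle\theta,\phi_J(x)\rangle. \tag{1}$$

Their Theorem 3 shows how to impose a symmetry. If each $\pi_j$ is invariant under the group action on its input space, then each kernel $k_j(x,x')=\langle\phi_j(x),\phi_j(x')\rangle$ satisfies

$$k_j(gx,gx')=k_j(x,x')\quad\text{for all }g. \tag{2}$$

They argue that this is more expressive than weight sharing, because the group acts on activations by orthogonal maps rather than by permutations of neurons. Without a size constraint there is no difference, since any network can be averaged over a finite group. We therefore ask: *how much of the cost of weight sharing is removed by invariant distributions?*

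The answer follows from one mechanism. On a graph, a neuron drawn from an invariant distribution can use its own random ordering of the vertices. However, a next layer with a low-rank covariance cannot single out the neurons that chose the same ordering. Symmetry can thus be broken for the duration of one non-linearity. We show that this is exponentially better than never breaking it, and super-polynomially worse than breaking it freely.

Our contributions are the following.

- Equivariant rainbow networks of polynomial size separate graphs on which weight sharing needs exponential width. They compute all invariant $\mathsf{ACC}^0$ functions at quasi-polynomial size (Theorem 1).
- Gaussian weights lose this advantage. For every pair of graphs, they obey a Weisfeiler–Leman bound (Theorem 2).
- The quasi-polynomial overhead cannot be made polynomial. This lower bound assumes no symmetry beyond (2), and it holds at all depths (Theorem 3).
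- On the task of Theorem 3, a successful network of polynomial size cannot be aligned with an independent run of a symmetric training procedure, however wide the two networks are (Corollary 1).

Section 2 compares general and Gaussian distributions with weight sharing. Section 3 compares them with unconstrained networks. Proofs are in the appendices.

### 1.1 Related work

**Weight sharing and symmetric circuits.** Invariant tensor networks have the power of Weisfeiler–Leman tests (Maron et al., 2019; Geerts, 2020). Similar bounds hold for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020; Grochow and Urisman, 2026), and a recent preprint applies this method to permutation-invariant networks (arXiv:2612.30403). These are the closest earlier lower bounds. They require every gate to have a small orbit. Rainbow neurons may have orbits of size $n!$, and Theorem 1 shows that the Weisfeiler–Leman bound then fails.

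**Random symmetry breaking.** Relational pooling (Murphy et al., 2019) and random node features (Abboud et al., 2021) share one random choice across a whole network, so that its hidden kernels are not invariant. Theorem 1 applies relational pooling to single neurons. Maass and Fontbona (2024) study invariant weight distributions in shallow mean-field networks.

**Layerwise equivariance.** Elesedy and Zaidi (2021) asked whether equivariant layers can be a handicap on equivariant tasks. Bökman and Kahl (2023) gave examples with few neurons, and Chlon and Chlon (2026) gave examples under a rank constraint. Conversely, identifiable equivariant networks are layerwise equivariant (Shahverdi et al., 2026). Theorem 3 gives a super-polynomial gap that survives infinite width and additional depth.

**Polynomial barriers for kernels.** In high dimension, rotation-invariant kernels behave like low-degree polynomials (Donhauser et al., 2021; Mei et al., 2021). These results concern a fixed kernel on well-spread inputs. Theorem 2 handles a cascade of learned kernels whose inputs may cluster at many scales.

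## 2 Equivariant rainbow networks on graphs

We first define the size of a network. We then study general invariant distributions in Section 2.2 and Gaussian ones in Section 2.3.

### 2.1 Networks and tasks

**Graphs.** A graph has vertex set $[n]$, may have loops, and gives each vertex a color in $[n]$. We encode it as $x=(1,\mathsf A,\mathsf c)\in\{0,1\}^{1+2n^2}$, where $\mathsf A$ is the adjacency matrix and $\mathsf c_{i\gamma}=1$ if vertex $i$ has color $\gamma$. Thus $\|x\|\le n+1$. The group $S_n$ acts by relabeling vertices.

**Networks.** The non-linearity $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. In our constructions it is the ReLU. Let $\rho_0$ be the action on inputs. The network (1) is *equivariant* if each $\pi_j$ is invariant under $\rho_{j-1}$, where the next representation is $(\rho_j(g)\psi)(w)=\psi(\rho_{j-1}(g)^\top w)$. In that case $\phi_j(gx)=\rho_j(g)\phi_j(x)$.

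We assume that the covariances $C_j=\mathbb E_{w\sim\pi_j}[ww^\top]$ are non-zero and trace-class. The network is *Gaussian* if $\pi_j=\mathcal N(0,C_j)$ for all $j$. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms.

**Definition 1.** *The gain, effective rank and size of a rainbow network are*

$$\Lambda=\|\theta\|\prod_{j\le J}\|C_j\|_\infty^{1/2},\qquad r=\max_{j\le J}\frac{\operatorname{tr}C_j}{\|C_j\|_\infty},\qquad N=J\Lambda\sqrt r .$$

An ordinary ReLU network with matrices $W_j$ and widths $d_j$ is the case where $\pi_j$ is uniform over the rows of $\sqrt{d_j}\,W_j$. Then $\Lambda$ is the product of the spectral norms, and $N/J$ is at most the product of the Frobenius norms. The size does not penalize width, but it must penalize rank. Indeed, running $n!$ relabeled copies of a network in parallel makes it equivariant without increasing $\Lambda$.

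**Tasks.** Let $\bar f(x)=\mathbb E_{g\in S_n}f(gx)$. A network *separates* two graphs $X_+$ and $X_-$ if $|\bar f(X_+)-\bar f(X_-)|\ge1$. This is necessary to predict the label $\pm1$ of a randomly relabeled $X_\pm$ with mean-square error at most $1/4$.

Two graphs are *$K$-equivalent* if they satisfy the same sentences of first-order logic with counting and $K$ variables. Equivalently, the $(K-1)$-dimensional Weisfeiler–Leman test does not distinguish them. Cai, Fürer and Immerman (1992) constructed non-isomorphic pairs that are $\Omega(n)$-equivalent, which we call CFI graphs.

### 2.2 Invariant distributions beyond weight sharing

**Theorem 1.** *Let $D,B\ge1$ be integers. Let $p$ be a polynomial of degree at most $D$ in the bits of $x$, with integer coefficients whose absolute values sum to at most $B$. For any $h\colon\mathbb Z\to[-1,1]$, the function*

$$f(x)=\mathbb E_{g\in S_n}\,h(p(gx))$$

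*is computed by an equivariant rainbow network with two hidden layers and size at most $72DB^2(2n^2+1)^D$. In particular:*

*(a) CFI graphs are separated at size $n^{O(1)}$.*

*(b) Consider a circuit of constant depth and polynomial size with AND, OR, NOT and $\mathrm{MOD}_m$ gates, for a fixed $m$. If its output is invariant on a set of graphs closed under relabeling, then it is computed exactly on this set at size $\exp(\log^{O(1)}n)$.*

The proof is in Appendix A. Each second-layer neuron draws an ordering $g$ and a threshold. The width need not be infinite: $O(n^2B^4/\varepsilon^2)$ independent second-layer neurons achieve error $\varepsilon$ on all graphs simultaneously.

CFI graphs are therefore separated at polynomial width. If instead $S_n$ must permute the neurons of each layer, the width is at least $\exp(\Omega(n^{1/3}))$, for any depth and weights. This is a form of the symmetric circuit bound, and Appendix C.4 includes a short proof. The gain anticipated by Guth et al. is thus exponential.

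### 2.3 Gaussian equivariant networks

A Gaussian network is equivariant as soon as each $C_j$ commutes with $\rho_{j-1}$. Its individual neurons have no symmetry, as in Theorem 1. Nevertheless, it cannot exploit this freedom.

**Theorem 2.** *There is a constant $c_0$ with the following property. Let $q\ge2$ be an integer, and let $x,x'$ be $K$-equivalent with $c_0q^3\log^2n\le K\le n-2$. Every Gaussian equivariant rainbow network of size $N$ satisfies*

$$|\bar f(x)-\bar f(x')|\le4(n+1)\,N\,n^{-q/12}.$$

*In particular, separating CFI graphs requires $N\ge\exp(\Omega(n^{1/3}))$.*

The proof is in Appendix C. Truncating the Hermite expansion of $\sigma$ is not enough, because the coefficients of a ReLU decay slowly. We first fix a small set of vertices, chosen so that permuting the others either barely moves the activations or moves them in weakly correlated directions. After this conditioning, the truncation error is exponentially small.

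Together, Theorems 1 and 2 show that equivariant networks can store essential information outside their covariances. No choice of commuting covariances, at any depth, reproduces the network of Theorem 1(a) at a comparable size.

## 3 The cost of invariant kernels

### 3.1 A lower bound at all depths

Theorem 1 solves the standard hard instances for symmetric computation, so a lower bound for general distributions needs new graphs.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $n$, there are two graphs $X_+,X_-$ on $n$ vertices with the following properties.*

*(a) An ordinary ReLU network of constant depth, with polynomial width and size, outputs $\pm1$ on every relabeling of $X_\pm$.*

*(b) An equivariant rainbow network of size $\exp(\log^{O(1)}n)$ does the same.*

*(c) Every rainbow network that separates $X_+$ and $X_-$, and whose kernels satisfy (2) for all $j<J$, has size*

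$$N\ge n^{c\log n/\log\log n}.$$

The proof is in Appendix D. We encode an array of bits $\epsilon$ in a graph whose isomorphism class records only a generalized inner product $\chi(\epsilon)$. Marking $q$ vertices reveals at most $q$ further bits.

With invariant kernels and small effective rank, the next layer can essentially read only sums of features attached to $q$ vertices. Such a sum has the form $p_0(\epsilon)+\chi(\epsilon)p_1(\epsilon)$, with polynomials of degree at most $q$. At the input, $p_1=0$. A bound from multiparty communication shows that a non-linearity applied to $p_0$ creates almost no term of the second kind. The label therefore stays hidden from one layer to the next.

The worst-case overhead for invariant $\mathsf{ACC}^0$ functions is thus quasi-polynomial. By Theorem 1(b), a lower bound beyond all quasi-polynomials for another graph property would also prove that this property is not in $\mathsf{ACC}^0$.

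### 3.2 Failure of alignment

The rainbow model rests on the observation that independent training runs yield the same activations up to a rotation. Gradient descent from i.i.d. weights on randomly relabeled graphs treats all labelings alike: the learned maps $\phi_j$ and $\phi_j\circ g$ have the same law. A deterministic limiting kernel must then be invariant. Bökman and Kahl (2023) use the analogous argument for permutation alignment. The proof of Theorem 3 turns it into a quantitative obstruction.

**Corollary 1.** *Fix $a>0$ and let $n$ be large. Let $x$ be a uniformly relabeled copy of $X_+$ or $X_-$, with equal probabilities. Every network of size $N\le n^a$ that separates these graphs has a layer $j$ with the following property.*

*Let $\phi'$ be any random feature map such that $\phi'\circ g$ has the law of $\phi'$ for all $g$. Normalize $\phi_j$ and $\phi'$ to have unit mean-square norm. With probability $1-n^{-\Omega(\log n/\log\log n)}$,*

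$$\inf_{\|A\|_\infty\le1}\ \mathbb E_x\|A\phi'(x)-\phi_j(x)\|^2\ \ge\ \frac1{64(n+1)^2N^2}.$$

The bound does not depend on either width. On this task, a symmetric training procedure cannot both succeed at polynomial size and have an alignment error that vanishes as the width grows.

## 4 Conclusion

Invariant weight distributions lie strictly between weight sharing and unconstrained networks. For invariant $\mathsf{ACC}^0$ functions of graphs, they reduce the cost of symmetry from exponential to quasi-polynomial, and no further. This reduction is unavailable with Gaussian weights.

These results have limitations. The tasks are worst-case constructions, and we do not claim that gradient descent solves them. Our lower bounds concern a size that includes weight norms, so they do not bound the width of networks with unrestricted weights. The power of $\log n$ in the overhead remains open, as does the optimal Weisfeiler–Leman dimension in Theorem 2.

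## Appendix A. Proof of Theorem 1

**First layer.** For each set $I$ of at most $D$ non-constant coordinates, define $w_I$ by $\langle w_I,x\rangle=\sum_{i\in I}x_i-|I|+1$. Then $\sigma(\langle w_I,x\rangle)=\prod_{i\in I}x_i$ and $\|w_I\|\le D$. There are $M\le(2n^2+1)^D$ such vectors, and the uniform distribution $\pi_1$ on them is invariant. In $H_1=L^2(\pi_1)$ we can write

$$p(x)=\langle u,\phi_1(x)\rangle,\qquad 1=\langle e,\phi_1(x)\rangle,$$

where $\|u\|\le B\sqrt M$, $\|e\|=\sqrt M$, and $e$ is fixed by $\rho_1$.

**Second layer.** Set $h$ to zero below $-B$, and let $c_t=h(t+1)-2h(t)+h(t-1)$. For integers $|s|\le B$,

$$h(s)=\sum_{t=-B-1}^{B-1}c_t\,\sigma(s-t),\qquad |c_t|\le4. \tag{3}$$

Let $\pi_2$ be the law of $w=\rho_1(g)^\top u-te$, with $g$ and $t$ independent and uniform. It is invariant, and $\langle w,\phi_1(x)\rangle=p(gx)-t$. Since $\langle w,e\rangle$ determines $t$, we may set $\theta(w)=(2B+1)c_t$. The output is then $f$.

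We have $\|\theta\|\le12B$, $\|C_1\|_\infty^{1/2}\le D$, $\|C_2\|_\infty^{1/2}\le3B\sqrt M$ and $r\le M$. This gives the size bound. Each term $\theta(w)\sigma(\langle w,\phi_1(x)\rangle)$ is bounded by $36B^2$. The finite-width claim follows from Hoeffding's inequality and a union bound over at most $2^{2n^2}$ inputs.

**Part (a).** CFI graphs are built from a cubic base graph. Each node $u$ has four middle vertices of a color $\gamma_u$, one for each even subset $T$ of its incident edges. It also has a pair of vertices for each incident edge $e$. The middle vertex $T$ is joined to the first or second vertex of this pair according to whether $e\in T$. The two pairs of each base edge are joined by a matching. The two CFI graphs differ by twisting one matching.

Choose the middle vertex $T_u$ of smallest label at each node. For a base edge $e=uu'$, the number of walks of length three from $T_u$ to $T_{u'}$ is $1$ if $1_{e\in T_u}+1_{e\in T_{u'}}+1_{e\text{ twisted}}$ is even, and $0$ otherwise. Since all $|T_u|$ are even, the parity of the total number $p(x)$ of these walks distinguishes the two graphs.

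Vertex $i$ is the chosen vertex of color $\gamma$ exactly when $\sum_{i<i_2<i_3<i_4}\mathsf c_{i\gamma}\mathsf c_{i_2\gamma}\mathsf c_{i_3\gamma}\mathsf c_{i_4\gamma}$ equals $1$, and this sum is $0$ otherwise. Walks are counted by $\mathsf A^3$. Hence $p$ has degree $11$ and $B=n^{O(1)}$.

**Part (b).** Beigel and Tarui (1994) prove that such a circuit can be written as $h(p(x))$ with $D=\log^{O(1)}n$ and $B=\exp(\log^{O(1)}n)$. Averaging over $g$ does not change an invariant output. ∎

## Appendix B. Small representations

Both lower bounds use the following decomposition. Fix an integer $2\le q\le n^{1/3}$ and set $L=n^{q/6}$. For a set or tuple $S$ of vertices, let $G_S$ be the group of *even* permutations fixing $S$ pointwise. In any orthogonal representation of $S_n$, let $P_S$ be the average over $G_S$. Let $\Pi$ be the orthogonal projector onto $\sum_{v\in[n]^q}\operatorname{Im}P_v$.

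**Lemma 1.**

*(i) $\Pi=R\sum_{v\in[n]^q}P_v$, where $\|R\|_\infty\le1$. Both $\Pi$ and $R$ are central elements of the group algebra.*

*(ii) As a representation of the alternating group, $\operatorname{Im}\Pi$ is a direct sum of subrepresentations of $\mathbb R^{[n]^q}$.*

*(iii) Irreducible representations of $S_n$ in $\ker\Pi$ have dimension at least $L$. Hence $\|T(\mathrm{Id}-\Pi)\|_\infty\le\operatorname{tr}T/L$ for every trace-class $T\succeq0$ that commutes with $S_n$.*

*Proof.* The element $\sum_vP_v$ is central. On an irreducible representation $V$, it acts by the scalar $\sum_v\dim(P_vV)/\dim V$. If this scalar is not zero, the spaces $P_vV$ span $V$, so it is at least $1$. Inverting the non-zero scalars defines $R$ and proves (i).

By (i), each irreducible representation of the alternating group in $\operatorname{Im}\Pi$ has a non-zero vector fixed by some $G_v$. Frobenius reciprocity gives (ii).

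For (iii), let $V_\lambda\subset\ker\Pi$ have Young diagram $\lambda$. Transposing $\lambda$ does not change the restriction to even permutations, so we may assume $\lambda_1\ge\sqrt n$. There are more than $q$ boxes below the first row, since otherwise the branching rule gives a vector fixed by $S_{n-q}$.

Take a subdiagram made of the first row and $q$ further boxes. Write $1,\dots,q$ at the start of its first row, and place any $q$ of the remaining $\lambda_1$ numbers in the lower boxes. Each choice yields a standard tableau, so

$$\dim V_\lambda\ge\binom{\lambda_1}{q}\ge(\sqrt n/q)^q\ge L.$$

Finally, the eigenspaces of $T$ in $\ker\Pi$ are subrepresentations, so their dimensions are at least $L$. ∎

We also write $\Lambda_j=(n+1)\prod_{i\le j}\|C_i\|_\infty^{1/2}$. Since $|\sigma(t)|\le|t|$, we have $\|\phi_j(x)\|\le\Lambda_j$.

## Appendix C. Proof of Theorem 2

### C.1 Proof outline

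For a tuple $v$ of at most $K$ vertices, let $\operatorname{tp}(x,v)$ be its type in counting logic with $K$ variables. Types are invariant under isomorphism. They determine the equalities, adjacencies and colors in $v$, and the types of its subtuples.

We use the bijective game characterization of Hella (1996). If $\operatorname{tp}(x,s)=\operatorname{tp}(x',s')$ and $|s|+t\le K$, then there is a bijection $\beta$ of $[n]^t$ such that

$$\operatorname{tp}(x,su)=\operatorname{tp}(x',s'\beta(u))\quad\text{for all }u\in[n]^t. \tag{4}$$

Call a map $z$ from graphs to a representation *local* if it is equivariant, takes values in $\operatorname{Im}\Pi$, and can be written

$$z(x)=\sum_{v\in[n]^q}b(v,\operatorname{tp}(x,v))$$

for some vectors $b(v,\tau)$. The input is local, and equivariant linear maps preserve locality. The first lemma compares moments of local maps.

**Lemma 2.** *If $z$ is local, $\operatorname{tp}(x,s)=\operatorname{tp}(x',s)$ and $|s|+lq\le K\le n-2$, then*

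$$\mathbb E_{g\in G_s}\,z(gx)^{\otimes l}=\mathbb E_{g\in G_s}\,z(gx')^{\otimes l}.$$

For $a\in H_{j-1}$, write $\varphi_j(a)=(\sigma(\langle w,a\rangle))_w\in H_j$. This map is equivariant and satisfies $\|\varphi_j(a)-\varphi_j(a')\|\le\|C_j^{1/2}(a-a')\|$. The second lemma passes from moments to a Gaussian layer.

**Lemma 3.** *Let $\ell\ge2$ be even with $46q\ell^2\le K\le n-2$. Let $a$ be a local map into $H_{j-1}$. If $v\in[n]^q$ and $\operatorname{tp}(x,v)=\operatorname{tp}(x',v)$, then*

$$\|P_v\varphi_j(a(x))-P_v\varphi_j(a(x'))\|\le4\cdot2^{-\ell/2}\,\|C_j^{1/2}a(x)\|.$$

We now deduce the theorem. Let $\ell$ be the least even integer with $8n^q2^{-\ell/2}\le L^{-1/2}$. Then $\ell=O(q\log n)$, so Lemma 3 applies when $c_0$ is large enough. Set $\delta=2\sqrt{r/L}$. The claimed bound equals $2J\delta\|\theta\|\Lambda_J$. It is trivial if $J\delta>1$, so assume $J\delta\le1$.

We construct local maps $a_j$ such that

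$$\|\Pi\phi_j(x)-a_j(x)\|\le j\delta\Lambda_j\quad\text{for all }x, \tag{5}$$

starting from $a_0(x)=x$. Suppose that $a_{j-1}$ is constructed. Lemma 1(iii), applied to $C_j$, gives

$$\|\phi_j(x)-\varphi_j(a_{j-1}(x))\|\le\big((j-1)\delta+\sqrt{r/L}\big)\Lambda_j.$$

We also have $\|C_j^{1/2}a_{j-1}(x)\|\le2\Lambda_j$.

For each $v$ and each type $\tau$ realized at $v$, choose a graph $x_{v,\tau}$ that realizes it. Set $b(v,\tau)=RP_v\varphi_j(a_{j-1}(x_{v,\tau}))$. Lemmas 1(i) and 3 yield

$$\Big\|\Pi\varphi_j(a_{j-1}(x))-\sum_vb(v,\operatorname{tp}(x,v))\Big\|\le8n^q2^{-\ell/2}\Lambda_j\le L^{-1/2}\Lambda_j.$$

Replacing $b(v,\tau)$ by $\mathbb E_{g\in S_n}\rho_j(g)^{-1}b(gv,\tau)$ makes the sum equivariant and preserves this bound. This defines $a_j$ and proves (5).

Lemma 2, with $s$ empty and $l=1$, shows that $a_J(x)$ and $a_J(x')$ have the same average over $S_n$. This average is unchanged by $\Pi$. Hence (5) gives $|\bar f(x)-\bar f(x')|\le2J\delta\|\theta\|\Lambda_J$. For CFI graphs, take $q$ proportional to $(n/\log^2n)^{1/3}$. ∎

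### C.2 Proof of Lemma 2

Expand the tensor power as a sum over $v_1,\dots,v_l\in[n]^q$. Each term is a function of the types $\operatorname{tp}(x,g^{-1}v_i)$.

Since $|s|+lq\le n-2$, the tuple $u=g^{-1}(v_1\cdots v_l)$ is uniform among those for which $su$ has the equality pattern of $sv_1\cdots v_l$. The bijection (4) preserves this set. The joint law of the types is therefore the same for $x$ and $x'$. ∎

### C.3 Proof of Lemma 3

Write $z=C_j^{1/2}a(x)$, and abbreviate $\rho_{j-1}(g)z$ as $gz$.

**Fixing vertices.** Start with the set $S$ of entries of $v$, and let $e=z-P_Sz$. Call $S$ *regular* if

$$\|P_{S'}e\|\le\|e\|/4\quad\text{for all }S'\supset S\text{ with }|S'\setminus S|\le4q\ell. \tag{6}$$

If $S$ is not regular, replace it by a violating $S'$. This multiplies $\|e\|^2$ by at most $15/16$. After at most $11\ell$ steps, either $S$ is regular or $\|e\|^2\le2^{-\ell}\|z\|^2$.

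List $S$ as a tuple $s$ that extends $v$ and has length at most $q+44q\ell^2$. By (4), some $s'$ extending $v$ satisfies $\operatorname{tp}(x',s')=\operatorname{tp}(x,s)$. Relabeling $x'$ by an element of $G_v$, we may assume $s'=s$. Since $P_v=P_vP_S$, it suffices to bound

$$\Delta=\|P_S\varphi_j(a(x))-P_S\varphi_j(a(x'))\|.$$

Let $z'=C_j^{1/2}a(x')$, and let $g$ be uniform in $G_S$. By Lemma 2, $gz$ and $gz'$ have equal moments up to order $\ell$. They thus have the same mean $\bar z=P_Sz$. The residuals $e=z-\bar z$ and $e'=z'-\bar z$ have the same norm, and $ge$ and $ge'$ have equal moments up to order $\ell$.

If $\|e\|^2\le2^{-\ell}\|z\|^2$, then $\Delta\le\|z-z'\|\le2\|e\|$ and we are done. We now assume that $S$ is regular and $e\ne0$.

**Regular residuals are spread out.** Let $U=\langle e,ge\rangle/\|e\|^2$. We claim that

$$\mathbb P(|U|>1/2)\le2\cdot2^{-\ell}. \tag{7}$$

We use the density-restoring argument of Göös et al. (2016). Suppose that $\mathcal E=\{g\in G_S:\pm U>1/2\}$ has density greater than $2^{-\ell}$ for one of the two signs. Choose $S'\supset S$ and a coset $g_0G_{S'}\subset G_S$ that maximize

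$$(5/4)^{-|S'\setminus S|/q}\ \frac{|\mathcal E\cap g_0G_{S'}|}{|G_{S'}|}.$$

The maximum exceeds $2^{-\ell}$, so $|S'\setminus S|\le4q\ell$.

Let $\nu$ be uniform on $g_0^{-1}\mathcal E\cap G_{S'}$. By maximality, for $u,u'\in[n]^q$, the probability $\nu(gu=u')$ is at most $5/4$ times its value under the uniform law on $G_{S'}$. On $\mathbb R^{[n]^q}$, the matrix $\frac54P_{S'}-\mathbb E_\nu g$ therefore has non-negative entries, with row and column sums $1/4$. Its norm is at most $1/4$.

Thus $\mathbb E_\nu g$ has norm at most $1/4$ on $\ker P_{S'}$. Lemma 1(ii) transfers this bound to $\operatorname{Im}\Pi$. With (6), we obtain

$$\|\mathbb E_\nu\,ge\|\le\|P_{S'}e\|+\|e\|/4\le\|e\|/2.$$

However, the definition of $\mathcal E$ gives $\pm\langle e,g_0\mathbb E_\nu\,ge\rangle>\|e\|^2/2$. This contradiction proves (7). Consequently $\mathbb EU^\ell\le3\cdot2^{-\ell}$.

**Expanding the kernel.** Let $U'=\langle e',ge'\rangle/\|e\|^2$ and $U''=\langle e,ge'\rangle/\|e\|^2$. All residuals are orthogonal to $\bar z$. Since the weights are Gaussian,

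$$\Delta^2=\mathbb E\kappa(U)+\mathbb E\kappa(U')-2\,\mathbb E\kappa(U''),$$

where

$$\kappa(t)=\mathbb E\big[\sigma(\|\bar z\|\xi_0+\|e\|\xi_1)\,\sigma(\|\bar z\|\xi_0+\|e\|\xi_2)\big].$$

Here the $\xi_i$ are standard normal, $\xi_1$ and $\xi_2$ have correlation $t$, and $\xi_0$ is independent of both. A Hermite expansion conditional on $\xi_0$ gives $\kappa(t)=\sum_l\kappa_lt^l$, with $\kappa_l\ge0$ and $\sum_l\kappa_l\le\|z\|^2$.

We have $\mathbb E\langle e,ge'\rangle^l=\langle\mathbb E(ge)^{\otimes l},\mathbb E(ge')^{\otimes l}\rangle$, and similarly for the other two pairs. Thus $U,U',U''$ have equal moments up to order $\ell$, and these orders cancel in $\Delta^2$. For $l>\ell$ and $|t|\le1$, we have $|t|^l\le t^\ell$. Therefore

$$\Delta^2\le4\|z\|^2\,\mathbb EU^\ell\le12\cdot2^{-\ell}\|z\|^2.\qquad∎$$

### C.4 The bound for weight sharing

Suppose that $S_n$ permutes the neurons of each layer, that the weight matrices are equivariant, and that all widths are less than $L$. Then $\Pi=\mathrm{Id}$ on each layer by Lemma 1(iii). Let $3q\le K\le n-2$.

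If $z$ and $z'$ are local, so is their entrywise product $z\odot z'$. Indeed, Lemma 2 applied to $z\oplus z'$ shows that $P_v(z\odot z')(x)$ depends only on $v$ and $\operatorname{tp}(x,v)$, and Lemma 1(i) applies.

On the finitely many pre-activation values, $\sigma$ agrees with a polynomial. By induction, all layers are local, so $\bar f$ takes the same value on $K$-equivalent graphs. Taking $q=\lfloor n^{1/3}\rfloor$ gives the bound stated in Section 2.2.

## Appendix D. Proof of Theorem 3

### D.1 Proof outline

Let $q=\lfloor c_1\log n/\log\log n\rfloor$ for a small constant $c_1>0$. Set $D=q+1$ and $m=\lceil\sqrt n\rceil$. For an array of bits $\epsilon=(\epsilon_{tl})$ with $1\le t\le m$ and $0\le l\le D$, define

$$\chi(\epsilon)=(-1)^{\sum_t(\epsilon_{t0}+\epsilon_{t1}\cdots\epsilon_{tD})}.$$

The first lemma hides this function in a graph.

**Lemma 4.** *For large $n$, there are graphs $x(\epsilon)$ on $[n]$ with the following properties.*

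*(i) Each coordinate of $x(\epsilon)$ depends on at most one bit.*

*(ii) A circuit of constant depth and polynomial size, with AND, OR, NOT and parity gates, computes $\chi(\epsilon)$ from $gx(\epsilon)$ for all $g\in S_n$.*

*(iii) Each set $S$ of at most $q$ vertices has an associated set $B(S)$ of at most $|S|$ bits. If $\epsilon,\epsilon'$ agree on $B(S)$ and $\chi(\epsilon)=\chi(\epsilon')$, then $gx(\epsilon)=x(\epsilon')$ for some $g\in G_S$.*

By (ii), and by (iii) with $S=\emptyset$, these graphs form exactly two isomorphism classes $X_\pm$, indexed by $\chi$. Formula (3) implements each gate of the circuit with one ReLU layer, which proves part (a) of the theorem. Part (b) follows from Theorem 1(b).

For part (c), let $\Omega$ be the set of pairs $(g,\epsilon)$ with the uniform measure. The group $S_n$ acts on the first factor by left multiplication. We view a function of graphs as a function on $\Omega$ by evaluating it at $gx(\epsilon)$.

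Let $Q$ be the orthogonal projector of $L^2(\Omega)$ onto the functions that have real degree at most $q$ in $\epsilon$ for every $g$. Let $Q'=\chi Q\chi$. Both projectors commute with $S_n$, and hence with $\Pi$. Every Fourier character of $\chi$ contains all the bits $\epsilon_{t0}$, and $m>2q$. Therefore $QQ'=0$.

The second lemma shows that one neuron cannot pass from $\operatorname{Im}Q$ to $\operatorname{Im}Q'$.

**Lemma 5.** *For large $n$, every $u\in\operatorname{Im}Q$ satisfies $\|Q'\sigma(u)\|\le\delta\|u\|$ with $\delta=\exp(-n^{1/3})$.*

**One neuron.** Consider a $G_v$-invariant function of graphs, with $v\in[n]^q$. By Lemma 4(iii), for fixed $g$ its value at $gx(\epsilon)$ depends only on $\chi(\epsilon)$ and on the bits in $B(g^{-1}v)$. It thus belongs to $\operatorname{Im}Q\oplus\operatorname{Im}Q'$.

By Lemma 1(i), the same holds for $\Pi u$, where $u$ is any function of graphs. Hence $(\mathrm{Id}-Q)\Pi u=\Pi Q'u$. Since $\sigma$ is $1$-Lipschitz, Lemma 5 applied to $Qu$ gives

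$$\|Q'\sigma(u)\|\le\|u-Qu\|+\delta\|u\|\le\|Q'u\|+\|(\mathrm{Id}-\Pi)u\|+\delta\|u\|. \tag{8}$$

**All layers.** Define $F_j\colon H_j\to L^2(\Omega)$ by $F_jw=\langle w,\phi_j(\cdot)\rangle$, so that $\|F_j\|_2\le\Lambda_j$. No $F_j$ vanishes in a separating network. Set

$$\eta_j=\|Q'F_j\|_2,\qquad\omega_j=\frac{\|(\mathrm{Id}-\Pi)F_j\|_\infty}{\|F_j\|_2}.$$

Lemma 4(i) gives $\eta_0=0$. Also $\omega_0=0$, because each input coordinate involves at most two vertices.

The definition (1) gives $\eta_j^2=\mathbb E_{w\sim\pi_j}\|Q'\sigma(F_{j-1}w)\|^2$. For any operator $A$, the quantity $\mathbb E\|Aw\|^2$ is at most both $\|A\|_2^2\|C_j\|_\infty$ and $\|A\|_\infty^2\operatorname{tr}C_j$. We take the root mean square of (8) at $u=F_{j-1}w$, using the second bound for the middle term:

$$\eta_j\le\|C_j\|_\infty^{1/2}\,\eta_{j-1}+\big(\sqrt r\,\omega_{j-1}+\delta\big)\Lambda_j.$$

The function $\chi$ is balanced and is a unit vector of $\operatorname{Im}Q'$. Iterating the last inequality therefore shows that

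$$\tfrac12|\bar f(X_+)-\bar f(X_-)|=|\langle\chi,F_J\theta\rangle|\le\|\theta\|\eta_J\le(n+1)N\Big(\max_{j<J}\omega_j+\delta\Big). \tag{9}$$

No symmetry of the network has been used so far. If $k_j$ is invariant, its integral operator $T_j=F_jF_j^\top$ commutes with $S_n$. Lemma 1(iii) then gives $\omega_j\le n^{-q/12}$, and (9) proves part (c). ∎

**Power-law spectra.** Guth et al. also allow covariances that are only bounded, together with a decay of the activation spectra. The proof covers this case. Suppose that the eigenvalues of each $T_j$ satisfy $\lambda_i\le s\,i^{-\alpha}\operatorname{tr}T_j$ with $\alpha>1$. The top eigenvalue on $\ker\Pi$ has multiplicity at least $L$, so

$$\|(\mathrm{Id}-\Pi)F_j\|_2^2\le\frac{\alpha s}{\alpha-1}L^{1-\alpha}\operatorname{tr}T_j.$$

Using the first bound on $\mathbb E\|Aw\|^2$ for all three terms of (8) yields $J\Lambda\sqrt s\ge n^{c_\alpha\log n/\log\log n}$ for large $n$.

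### D.2 Proof of Lemma 4

We encode a linear system over $\mathbb F_2$ as a graph, following Cai et al. (1992) and Torán (2004). The system is designed so that its coefficients are hidden along with its right-hand side. Property (iii) is inspired by randomized encodings (Ishai and Kushilevitz, 2000) and private circuits (Ishai et al., 2003).

**A linear system.** Let $I=[D]\times\mathbb F_2$. A *transversal* is a set $T_a=\{(i,a_i):i\in[D]\}$ with $a\in\mathbb F_2^D$, and its parity is $\sum_ia_i$. For $e\in\mathbb F_2$, let $\mathcal M_e$ be the space of functions $I\to\mathbb F_2$ that sum to zero on every transversal of parity $e$.

Define $\mu(i,b)=b$ and $\nu(i,b)=1_{i=1}$. On a transversal, $\mu$ sums to the parity and $\nu$ sums to $1$. Let $\Phi=\mu^{\otimes D}$ and $\Psi=\nu^{\otimes D}$, which are functions on $I^D$.

The system has $2q+1$ coupled copies, indexed by $\gamma$. For $t\in[m]$ and $p\in I^D$, its variables are:

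- $y^\gamma_{tl}(p)$ for $l\in[D]$;
- $s_t^{\gamma\gamma'}(p)=s_t^{\gamma'\gamma}(p)$ for $\gamma\ne\gamma'$;
- $z_t^\gamma$ for $t<m$, with the convention $z^\gamma_0=z^\gamma_m=0$.

For each $(t,\gamma,p)$, we impose the *equation*

$$\sum_ly^\gamma_{tl}(p)+\sum_{\gamma'\ne\gamma}s_t^{\gamma\gamma'}(p)+(z^\gamma_{t-1}+z^\gamma_t)\Psi(p)=\Phi(p)+\epsilon_{t0}\Psi(p). \tag{10}$$

The variables $z$ occur in it only when $\Psi(p)=1$.

A line of $I^D$ in direction $l$ is obtained by fixing all other coordinates. For each $(t,\gamma,l)$ and each such line, we impose the *line constraint* that the restriction of $y^\gamma_{tl}$ belongs to $\mathcal M_{\epsilon_{tl}}$.

**The graph.** There are five kinds of vertices, each with its own color.

1. Each variable has two adjacent vertices, one per value.
2. Each equation has a clique with one vertex per assignment of its variables. An assignment is joined to the values that it assigns. It has a loop if it satisfies the equation.
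3. Each line constraint has a clique defined in the same way.
4. Each $(t,l)\in[m]\times[D]$ has a clique with one vertex per transversal $T$. This vertex has a loop if $T$ has parity $\epsilon_{tl}$. It is joined to all vertices of the equations $(t,\gamma,p)$ with $p_l\in T$.
5. The remaining vertices are isolated.

Each constraint has $O(q)$ variables. The first four kinds therefore account for $m\,q^{O(q)}\le n/2$ vertices when $c_1$ is small. Only the loops depend on $\epsilon$, each on at most one bit. This proves (i).

**Reading the label.** In each clique of kind 2, 3 or 4, call the looped vertex of smallest label the *leader*. For each $t$, the product of the $D$ transversal leaders is a box $\mathcal B_t\subset I^D$. Call the equation $(t,\gamma,p)$ *selected* if $p\in\mathcal B_t$.

Consider a variable that occurs in a selected equation. If it is a variable $y$, it occurs in exactly one selected equation and one line constraint. If it is a variable $s$ or $z$, it occurs in exactly two selected equations. For $z$, this holds because each box contains exactly one point where $\Psi=1$. Call the variable *conflicting* if the leaders of these two constraints give it different values.

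Modulo $2$, the number of conflicts is the sum of all the values given to these variables by these leaders. A line in direction $l$ meets $\mathcal B_t$ in the empty set or in a transversal of parity $\epsilon_{tl}$. Line leaders thus contribute zero. By (10), equation leaders contribute

$$(2q+1)\sum_t\sum_{p\in\mathcal B_t}\big(\Phi(p)+\epsilon_{t0}\Psi(p)\big)=\sum_t(\epsilon_{t1}\cdots\epsilon_{tD}+\epsilon_{t0}).$$

The parity of the number of conflicts therefore gives $\chi(\epsilon)$.

Two distinct vertices of the same color belong to the same clique or variable exactly when they are adjacent. An equation vertex is selected exactly when it is adjacent to the leader of every transversal clique that it touches. Being a leader, being selected and being conflicting are thus expressed by fixed first-order formulas in the adjacencies, the colors and the order of labels. These formulas have constant-depth circuits of polynomial size. One parity gate then counts the conflicts, with each variable represented by its vertex of smaller label. This proves (ii).

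**Hiding the bits.** Let $|S|\le q$. Put $\epsilon_{t0}$ in $B(S)$ for each equation vertex of $S$ with index $t$. Put $\epsilon_{tl}$ in $B(S)$ for each line or transversal vertex of $S$ with indices $(t,l)$. Let $\epsilon,\epsilon'$ be as in (iii).

The name of a variable or constraint mentions at most two copies, and at most one point or line of $I^D$. We can therefore choose a copy $\gamma_0$ that no vertex of $S$ mentions. For each $l$, we can also choose $i_l\in[D]$ so that the pair $\{i_l\}\times\mathbb F_2$ avoids the $l$-th coordinate of every mentioned point, and of every mentioned line of direction other than $l$.

Let $\tau_{tl}\colon I\to I$ swap the two elements of this pair if $\epsilon_{tl}\ne\epsilon'_{tl}$, and let it be the identity otherwise. It preserves $\nu$, and it maps the transversals of parity $\epsilon_{tl}$ onto those of parity $\epsilon'_{tl}$. Let $\tau_t$ be the product of these involutions on $I^D$, and set

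$$\Delta_t=\Phi+\Phi\circ\tau_t+(\epsilon_{t0}+\epsilon'_{t0})\Psi.$$

Modulo $\mathcal M_{\epsilon'_{tl}}$, we have $\mu\equiv\epsilon'_{tl}\nu$ and $\mu\circ\tau_{tl}\equiv\epsilon_{tl}\nu$. Replacing the tensor factors one at a time gives

$$\Delta_t=c_t\Psi+\sum_lY_{tl},\qquad c_t=\epsilon_{t0}+\prod_{l\ge1}\epsilon_{tl}+\epsilon'_{t0}+\prod_{l\ge1}\epsilon'_{tl},$$

where every line of $Y_{tl}$ in direction $l$ belongs to $\mathcal M_{\epsilon'_{tl}}$. Since $\chi(\epsilon)=\chi(\epsilon')$, we have $\sum_tc_t=0$. Define a shift by

$$\bar y_{tl}^{\gamma_0}=Y_{tl},\qquad\bar z_t^{\gamma_0}=c_1+\dots+c_t,\qquad\bar s_t^{\gamma\gamma_0}=\Delta_t\quad(\gamma\ne\gamma_0),$$

with all other entries zero. At this shift, the left-hand side of (10) equals $\Delta_t(p)$ in every copy. In the copy $\gamma_0$, the $2q$ terms $\bar s$ cancel.

Now consider the substitution

$$(y,s,z)\mapsto(y\circ\tau+\bar y,\ s\circ\tau+\bar s,\ z+\bar z),$$

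where $\tau_t$ acts on the variables of index $t$. It carries each constraint for $\epsilon$ to the corresponding constraint for $\epsilon'$. Together with $T\mapsto\tau_{tl}T$ on transversal vertices, it defines an isomorphism from $x(\epsilon)$ to $x(\epsilon')$.

We check that this isomorphism fixes each vertex of $S$.

- The variable of a value vertex is neither moved nor shifted, by the choice of $\gamma_0$ and of the $i_l$.
- For an equation vertex $(t,\gamma,p)$, we have $\tau_tp=p$ and $\epsilon_{t0}=\epsilon'_{t0}$. The only possible shift of one of its variables is $\bar s_t^{\gamma\gamma_0}(p)=\Delta_t(p)=0$.
- For a line vertex with indices $(t,l)$, the map $\tau_{tl}$ is the identity and the other coordinates are fixed. Its variables are not shifted, since $\gamma\ne\gamma_0$.
- For a transversal vertex with indices $(t,l)$, the map $\tau_{tl}$ is the identity.

Isolated vertices are left in place. If the resulting permutation is odd, we compose it with a transposition of two isolated vertices outside $S$. This proves (iii). ∎

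### D.3 Proof of Lemma 5

The argument follows Håstad and Goldmann (1991). It suffices to treat each $g$ separately, so let $u$ be a non-zero polynomial of degree at most $q$ in $\epsilon$. For large $n$, there are at most $n^q$ Fourier characters of degree at most $q$. Hence $|u|\le b$ everywhere, with $b=n^{q/2}\|u\|$.

Extend the restriction of $\sigma$ to $[-b,b]$ by reflection to a $4b$-periodic, $1$-Lipschitz function. Parseval's identity for its derivative and the Cauchy–Schwarz inequality show that its Fourier coefficients have absolute sum at most $b+2b/\sqrt3\le3b$. Thus $\sigma(u)$ is a combination of functions $e^{isu}$ with total coefficient mass at most $3b$.

Let $\xi$ be a character of degree at most $q$, and fix column $0$ of $\epsilon$. Since $D>q$, the character $\xi$ and each monomial of $u$ miss one of the columns $1,\dots,D$. Hence $\xi e^{isu}=\prod_l\psi_l$, where $|\psi_l|=1$ and $\psi_l$ does not depend on column $l$.

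Applying the Cauchy–Schwarz inequality once per column gives the bound of Babai et al. (1992):

$$\Big|\mathbb E\,\chi\prod_l\psi_l\Big|^{2^D}\le\mathbb E\,(-1)^{\sum_t\prod_{l\ge1}(\epsilon_{tl}+\epsilon'_{tl})}=(1-2^{1-D})^m,$$

where $\epsilon'$ is an independent copy of $\epsilon$. Therefore $|\langle\chi\xi,\sigma(u)\rangle|\le3b\exp(-2m/4^D)$.

The functions $\chi\xi$ form an orthonormal basis of $\operatorname{Im}Q'$ for fixed $g$, so

$$\|Q'\sigma(u)\|\le3n^q\exp(-2m/4^D)\,\|u\|.$$

The lemma follows because $m\ge\sqrt n$ and $4^D=n^{o(1)}$. ∎

### D.4 Proof of Corollary 1

Let $\omega=1/(4(n+1)N)$. For large $n$ we have $\delta\le\omega$, so (9) gives a layer $j$ with $\omega_j\ge\omega$. After normalization, there is a unit function $\psi\in\ker\Pi$ such that $\|\mathbb E_\Omega[\psi\phi_j]\|\ge\omega$.

The expected kernel operator of $\phi'$ has trace $1$ and commutes with $S_n$. By Lemma 1(iii), the expectation of $\|\mathbb E_\Omega[\psi\phi']\|^2$ is at most $1/L$. Markov's inequality gives $\|\mathbb E_\Omega[\psi\phi']\|\le\omega/2$, except with probability $4/(\omega^2L)=n^{-\Omega(\log n/\log\log n)}$. On this event, every contraction $A$ satisfies

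$$\big(\mathbb E_x\|A\phi'(x)-\phi_j(x)\|^2\big)^{1/2}\ge\big\|\mathbb E_\Omega[\psi\,(A\phi'-\phi_j)]\big\|\ge\omega/2.\qquad∎$$

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.
- L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
- R. Beigel, J. Tarui. On ACC. *Computational Complexity*, 1994.
- G. Bökman, F. Kahl. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- M. Chlon, L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.
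- A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
- K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.
- B. Elesedy, S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.
- F. Geerts. The expressive power of kth-order invariant graph networks. arXiv:2007.12035, 2020.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 2016.
- J. Grochow, J. Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244, 2026.
- F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. *JMLR*, 2024.
- J. Håstad, M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 1996.
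- Y. Ishai, E. Kushilevitz. Randomizing polynomials. *FOCS*, 2000.
- Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- J. Maass, J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*, 2024.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
- R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.
- V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.
- J. Torán. On the hardness of graph isomorphism. *SIAM Journal on Computing*, 2004.
- *The cost of symmetry: universality and hardness for permutation-invariant neural networks.* arXiv:2612.30403, 2026.
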